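\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Learning with Market Power:\\ Proportional Response Converges up to a Markdown of $4/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider production economies in which budget-constrained firms compete in several Tullock contests at once. Cheung, Leonardos and Piliouras proved that when firms take prices as given, Proportional Response (PR) converges to the market equilibria, which approximate Nash equilibria in large economies. We remove the price-taking assumption. Each firm may account for its market power by marking down its revenue from a good by a concave function of its market share, at most the share itself. We prove that PR, with no damping, converges in every quasi-linear market as long as markdowns do not exceed $4/5$, and that this fails for every larger constant. As a consequence, a one-line change to PR converges to an \emph{exact} Nash equilibrium, for arbitrary valuations and budgets, whenever there is one in which no firm holds more than $80\%$ of a good.
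\end{abstract}

\section{Introduction}

A miner who divides computing power among blockchains, or a worker who divides effort among crowdsourcing tasks, receives a part of each prize in proportion to her investment. Such an economy can be viewed as a game, in which every firm knows that investing more lowers the return on what it has already invested. It can also be viewed as a Fisher market, in which firms disregard this effect. Cheung, Leonardos and Piliouras \cite{CLP21} showed that the two views lead to very different learning behavior. Gradient Ascent in the game can be chaotic, while their Proportional Response protocol \textsf{PR-QLIN} converges in every quasi-linear market.

This stability has a cost, since the limit of \textsf{PR-QLIN} is in general not a Nash equilibrium. For instance, if $n\ge2$ identical firms with budgets $2/n$ compete for a prize of value $1$, then \textsf{PR-QLIN} drives all profits to zero, and any firm would gain by investing less. This raises the question of how much of their market power firms can take into account before PR stops converging.

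\paragraph{Our contribution.}
A firm with share $y$ of a good has a marginal revenue equal to $1-y$ times its average revenue. We let the firm use a factor $1-f(y)$, where the \emph{markdown rule} $f$ is concave and nondecreasing, and lies between price-taking ($f=0$) and fully strategic behavior ($f(y)=y$). Rules may differ across firms and goods. The protocol \textsf{PR-MARK} runs \textsf{PR-QLIN} on the marked-down revenues.

Our main result is that \textsf{PR-MARK} converges to a single equilibrium, in every market and from every positive starting point, if no markdown exceeds $4/5$ (Theorem~\ref{thm:main}). The convergence theorem of \cite{CLP21} follows by taking $f=0$. We also bound the cumulative error, independently of the valuations. The constant $4/5$ is optimal: for every $\theta\in(4/5,1)$, there is a market in which the rule $f(y)=\theta y$ fails to approach the set of equilibria (Theorem~\ref{thm:sharp}).

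With the rule $f(y)=\min\{y,4/5\}$, the protocol converges to an exact Nash equilibrium whenever the game has one with all shares at most $4/5$ (Theorem~\ref{thm:nash}). This covers the symmetric games in which Gradient Ascent is chaotic. It also covers economies that are sufficiently large in the sense of \cite{CLP21}, where it replaces their approximate equilibrium by the exact one (Proposition~\ref{pr:large}).

\paragraph{Other Related Work.}
PR was introduced in \cite{WZ07}. In Fisher markets, Zhang \cite{Zha11} analyzed it through the Kullback--Leibler divergence from an equilibrium, which is one of the two terms of our potential. The mirror descent interpretation and the $O(1/t)$ rate are due to \cite{BDX11}; see \cite{CCT18} for CES utilities, \cite{GK20} for quasi-linear utilities and \cite{KLN23} for asynchronous updates. All these results concern market equilibria.

The closest work on PR is by Cheung, Cole and Tao \cite{CCT25}. They let a buyer bid in proportion to quantity times marginal utility, and prove convergence for gross substitutes utilities. Our protocol is the quasi-linear form of that rule for the surrogate utility $\sum_jv_{ij}\int_0^{y_{ij}}(1-f)$. Describing Nash equilibria through such surrogates is a known device \cite{JT04}. The gross substitutes condition asks that $y(1-f(y))$ be nondecreasing, which for the rules $\theta y$ and $\min\{y,s\}$ allows markdowns only up to $1/2$.

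The multi-good game with budgets was studied in \cite{FLZ05}. Learning results for a single resource include \cite{EMN09,BMAD26}. For several goods, Ghosh \cite{Gho26} studies best-response dynamics in continuous time. With linear valuations he proves convergence in special cases (two players and two goods, similar valuations, or small budgets) and shows that it can fail otherwise. He also proves convergence when equilibrium shares are at most $3/4$, for CES preferences with fairness parameter at least $1$, a class that excludes linear valuations. Our result is for simultaneous discrete-time updates and arbitrary linear valuations.

\paragraph{Paper Outline.}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:PR} and~\ref{sec:ring} give the structure of the convergence proof and of the counterexample. The appendices contain all remaining proofs.

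\section{Models and Definitions}\label{sec:model}

There is a finite set $N$ of firms and a finite set $M$ of goods. Firm $i$ has a budget $K_i>0$ and valuations $v_{ij}\ge0$. Every firm values some good, and every good is valued by some firm. Firms invest only in goods they value, and \emph{all indices $ij$ range over the pairs with $v_{ij}>0$}. A spending vector $\bb=(b_{ij})\ge0$ is \emph{feasible} if $\sum_jb_{ij}\le K_i$ for all $i$, and \emph{positive} if moreover all $b_{ij}>0$. It determines prices $p_j=\sum_ib_{ij}$ and shares $y_{ij}=b_{ij}/p_j$, with $y_{ij}=0$ if $p_j=0$.

\paragraph{Tullock Contests (TC) and Fisher Markets (FM).}
The profit of firm $i$ is $u_i(\bb)=\sum_j(v_{ij}y_{ij}-b_{ij})$. A feasible $\bb$ is a \emph{Nash equilibrium} (NE) of the TC if no firm can raise its profit by a feasible unilateral change. It is a \emph{market equilibrium spending} of the FM if its prices are positive and every firm maximizes $\sum_j(v_{ij}/p_j-1)b_{ij}$ within its budget, with the prices held fixed.

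\paragraph{Markdowns.}
The following two definitions contain both models.

\begin{definition}[Markdown rule]
A \emph{markdown rule} is a concave nondecreasing function $f$ on $[0,1]$ with $0\le f(y)\le y$. The \emph{depth} of a profile of rules $f=(f_{ij})$ is $s:=\max_{ij}f_{ij}(1)$. At positive prices, the \emph{perceived return} of firm $i$ on good $j$ is
\[r_{ij}:=v_{ij}\bigl(1-f_{ij}(y_{ij})\bigr)/p_j .\]
\end{definition}

Every rule has $f(0)=0$ and is $1$-Lipschitz. The linear rule $f(y)=\theta y$ describes a firm with conduct parameter $\theta$, in the language of oligopoly theory.

\begin{definition}[$f$-equilibrium]
A feasible $\bb^*$ with positive prices is an \emph{$f$-equilibrium} if every firm $i$ has a multiplier $\lambda_i\ge1$ such that
\begin{equation}\label{eq:kkt}
r^*_{ij}\le\lambda_i\ \text{ for all $j$, with equality if } b^*_{ij}>0;\qquad \textstyle\sum_jb^*_{ij}=K_i\ \text{ if }\lambda_i>1 .
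\end{equation}
\end{definition}

Necessarily $\lambda_i=\max\{1,\max_jr^*_{ij}\}$. For $f=0$, condition \eqref{eq:kkt} describes the market equilibrium spendings. The next lemma is standard; we prove it in Appendix~\ref{app:eq}.

\begin{lemma}\label{lem:eq}
(a) If $s<1$, the set of $f$-equilibria is nonempty and compact.
(b) If prices are positive and firm $i$ satisfies \eqref{eq:kkt} for the rule $f(y)=y$, then it plays a best response in the TC. The NE are exactly the equilibria for this rule.
\end{lemma}

\section{Our Main Results}\label{sec:results}

\paragraph{Proportional Response with Markdowns.}
In Algorithm~\ref{alg}, each firm reinvests in every good the marked-down revenue it earned from that good, scaling down if the total exceeds its budget. The firm needs only its own data and its own shares. For $f=0$, this is \textsf{PR-QLIN}.

\begin{algorithm}[h]
\caption{The \textsf{PR-MARK} protocol}\label{alg}
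\begin{algorithmic}[1]
\For{$t=0,1,2,\dots$ and all firms $i$ simultaneously}
\State $S_i^t\gets\sum_jv_{ij}y_{ij}^t\,(1-f_{ij}(y_{ij}^t))$
\State $\mu_i^t\gets\max\{1,S_i^t/K_i\}$
\State $b_{ij}^{t+1}\gets v_{ij}y_{ij}^t\,(1-f_{ij}(y_{ij}^t))/\mu_i^t$ for every good $j$
\EndFor
\end{algorithmic}
\end{algorithm}

We measure the error on good $j$, relative to an $f$-equilibrium $\bb^*$, by
\[\Delta_j^t:=\max\Bigl\{\min\bigl\{1,|\ln(p_j^{t+1}/p_j^*)|\bigr\},\ \max_i|f_{ij}(y_{ij}^t)-f_{ij}(y_{ij}^*)|\Bigr\}.\]

\begin{theorem}[Convergence]\label{thm:main}
Consider any market and any profile of rules of depth $s\le4/5$. From every positive $\bb^0$, \textsf{PR-MARK} converges to an $f$-equilibrium $\bb^*$. All $f$-equilibria have the same prices $p_j^*$ and markdowns $f_{ij}(y^*_{ij})$. Moreover, with $\kappa:=\frac{4-5s}{4-4s}$ and $y^0_{\min}:=\min_{ij}y_{ij}^0$,
\begin{equation}\label{eq:sum}
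\sum_{t\ge0}\sum_jp_j^*\max\Bigl\{\frac{(\Delta_j^t)^3}{600},\frac{\kappa(\Delta_j^t)^2}{40}\Bigr\}\le\ln\frac5{y^0_{\min}}\cdot\sum_jp_j^* .
\end{equation}
\end{theorem}

By Jensen's inequality, the price-weighted average of the errors exceeds $\varepsilon$ in at most $600\varepsilon^{-3}\ln(5/y^0_{\min})$ rounds. If $s<4/5$, it does so in at most $40\kappa^{-1}\varepsilon^{-2}\ln(5/y^0_{\min})$ rounds.

\begin{theorem}[Optimality of $4/5$]\label{thm:sharp}
Let $\theta\in(4/5,1)$ and let all firms use the rule $f(y)=\theta y$, which has depth $\theta$. There are a market and a positive $\bb^0$ for which the distance from $\bb^t$ to the set of $f$-equilibria does not tend to zero.
\end{theorem}

\paragraph{Learning Exact Nash Equilibria.}
We call $f(y)=\min\{y,4/5\}$ the \emph{Nash rule}. It has no parameter to tune.

\begin{theorem}\label{thm:nash}
If all firms use the Nash rule, then \textsf{PR-MARK} has the same limit $\bb^*$ from all positive starting points, and the following hold.
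\begin{enumerate}
\item[(i)] Every firm whose shares at $\bb^*$ are all at most $4/5$ plays an exact best response at $\bb^*$.
\item[(ii)] If the TC has an NE with all shares at most $4/5$, then $\bb^*$ is that NE.
\item[(iii)] If all shares at $\bb^*$ are below $4/5$, then $\|\bb^t-\bb^*\|^2=O(1/t)$. If in addition $r^*_{ij}<\lambda_i$ whenever $b^*_{ij}=0$, the convergence is geometric. The constants depend on the market and on $\bb^0$.
\end{enumerate}
\end{theorem}

The share condition can often be checked in advance. Suppose that every firm has a twin with the same budget and valuations. Then $\bb^*$ is invariant under exchanging twins, so its shares are at most $1/2$ and it is an NE. The condition also follows from largeness, which \cite{CLP21} measure by the ratio of budgets to market equilibrium prices.

\begin{proposition}\label{pr:large}
Let $p^\#$ be the market equilibrium prices and suppose that $\max_iK_i\le\delta\min_jp_j^\#$, where
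\[(3/2)^{\lfloor1/(8\delta)\rfloor}>\textstyle\sum_jp_j^\#\big/\min_jp_j^\# .\]
Then the TC has a unique NE, its shares are at most $4\delta\le1/2$, and \textsf{PR-MARK} with the Nash rule converges to it.
\end{proposition}

For $m\ge2$ goods with comparable prices, it suffices that $\delta$ is a small constant multiple of $1/\ln m$.

\begin{remark}
Theorem~\ref{thm:sharp} shows that $4/5$ is the exact threshold for markdown rules as a class. We do not claim that it is the largest share bound under which a Nash equilibrium can be learned.
\end{remark}

\section{Proportional Response Dynamics with Markdowns}\label{sec:PR}

The proof in \cite{CLP21} views the logarithms of the returns as the gradient of a concave function. With markdowns this is no longer possible, because $\partial\ln r_{ij}/\partial b_{kj}$ is not symmetric in $i$ and $k$. We instead bound one bilinear expression in two ways, in the spirit of dissipativity theory \cite{Wil72}. Grouped by firms, it is nonnegative. Grouped by goods, it is at most the decrease of a potential.

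\paragraph{The Firms' Side.}
Fix any $f$-equilibrium $\bb^*$, with multipliers $\lambda_i$.

\begin{lemma}\label{lem:firm}
For every firm $i$ and round $t$, $\ \sum_j(b_{ij}^{t+1}-b_{ij}^*)\ln(\mu_i^t/r_{ij}^*)\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, $b^*_{ij}\ln(\lambda_i/r^*_{ij})=0$, so the sum equals
\[\sum_jb_{ij}^{t+1}\ln\frac{\lambda_i}{r_{ij}^*}+\Bigl(\sum_jb_{ij}^{t+1}-\sum_jb_{ij}^*\Bigr)\ln\frac{\mu_i^t}{\lambda_i}.\]
The first term is nonnegative. If $\mu_i^t>\lambda_i$, then $\mu_i^t>1$ and $\sum_jb_{ij}^{t+1}=K_i$. If $\mu_i^t<\lambda_i$, then $\lambda_i>1$ and $\sum_jb_{ij}^*=K_i$. Hence the second term is nonnegative too.
\end{proof}

\paragraph{The Goods' Side.}
Fix a good and drop its index. Put $h_i:=-\ln(1-f_i)$, and for a share vector $y$ define
\[H(y):=\sum_i\int_{y_i^*}^{y_i}\bigl(h_i(z)-h_i(y_i^*)\bigr)\,dz,\qquad W(y):=\KL(y^*\|y)+\tfrac12H(y),\]
where $\KL(x\|y)=\sum_ix_i\ln(x_i/y_i)$. Both terms of $W$ are nonnegative. The following inequality is the core of the paper.

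\begin{lemma}\label{lem:good}
Let $s\le4/5$, let $x,y$ be positive probability vectors and let $q>0$. Put $\rho_i:=h_i(y_i^*)-h_i(y_i)$ and $\Delta:=\max\{\min\{1,|\ln q|\},\max_i|f_i(y_i)-f_i(y_i^*)|\}$. Then
\[\sum_i(qx_i-y_i^*)\Bigl(\rho_i+\ln\frac{y_i}{qx_i}\Bigr)\le W(y)-W(x)-\max\Bigl\{\frac{\Delta^3}{600},\frac{\kappa\Delta^2}{40}\Bigr\}.\]
\end{lemma}

The weight $\frac12$ in $W$ is what allows the inequality to be split into one inequality per firm. To second order, the inequality for firm $i$ is $\frac14y_i\rho_i^2\le(y_i^*-y_i)\rho_i$. It says that the elasticity of $1-f_i$ is at most $4$ in absolute value. Concavity bounds this elasticity by $s/(1-s)$, which is where $4/5$ comes from.

\paragraph{The Potential.}
Apply Lemma~\ref{lem:good} to good $j$ with $y=y_j^t$, $x=y_j^{t+1}$ and $q=p_j^{t+1}/p_j^*$. The update rule gives
\[qx_i=b_{ij}^{t+1}/p_j^*=r_{ij}^*\,y_ie^{\rho_i}/\mu_i^t .\]
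So the left side of the lemma, multiplied by $p_j^*$, is $\sum_i(b_{ij}^{t+1}-b_{ij}^*)\ln(\mu_i^t/r_{ij}^*)$. Summing over $j$ and using Lemma~\ref{lem:firm}, we find that $V_t:=\sum_jp_j^*W_j(y_j^t)\ge0$ satisfies
\begin{equation}\label{eq:descent}
V_t-V_{t+1}\ge\sum_jp_j^*\max\Bigl\{\frac{(\Delta_j^t)^3}{600},\frac{\kappa(\Delta_j^t)^2}{40}\Bigr\}.
\end{equation}
Appendix~\ref{app:PR} proves Lemma~\ref{lem:good} and derives Theorems~\ref{thm:main} and~\ref{thm:nash} from \eqref{eq:descent}.

\section{Dynamics Beyond the Threshold}\label{sec:ring}

To prove Theorem~\ref{thm:sharp}, we place near-monopolists on a ring and let them act as small entrants in the markets of the next level. For $\theta>4/5$, a pattern of alternately strong and weak entry reinforces itself. On a ring of odd length this pattern cannot settle, much as in cyclic competition between species \cite{ML75}.

\paragraph{The Market.}
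Let $E:=\theta/(1-\theta)>4$. Choose an odd $k\ge3$ and an integer $g\ge1$ with
\begin{equation}\label{eq:kg}
(E-2)\cos(\pi/k)>2+\theta/g,
\end{equation}
and let $\varepsilon>0$ be small. Each level $\ell\in\mathbb Z_k$ has $g$ firms with budget $1$, and $g$ goods, one \emph{home good} for each firm. A firm of level $\ell$ values its home good at $v$, each good of level $\ell+1$ at $w$, and nothing else, where
\[v:=\frac2{1-\theta+\theta\varepsilon},\qquad w:=\frac2{1-\theta\varepsilon/g}.\]

\paragraph{Symmetric Dynamics.}
Call $\bb$ \emph{symmetric} if, within each level of firms, all home investments are equal and all other investments are equal. The protocol preserves symmetry. Let $z_\ell$ be the total share of the $g$ entrants in a good of level $\ell$. Put $A(z):=v(1-z)(1-\theta+\theta z)$ and $B(z):=wz(1-\theta z/g)$. One round acts on $z\in(0,1)^k$ by the map $z'=\Phi(z)$ given by
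\begin{equation}\label{eq:ring}
\frac{z'_\ell}{1-z'_\ell}=\frac{B(z_\ell)}{A(z_\ell)}\cdot\frac{\mu_\ell}{\mu_{\ell-1}},\qquad\mu_\ell=\max\{1,A(z_\ell)+B(z_{\ell+1})\}.
\end{equation}
The shares $z^*=(\varepsilon,\dots,\varepsilon)$, with all prices $1$ and all multipliers $2$, form an $f$-equilibrium.

\begin{lemma}\label{lem:unique}
For all small $\varepsilon$, this is the only symmetric $f$-equilibrium.
\end{lemma}

\begin{lemma}\label{lem:null}
For all small $\varepsilon$, the set of $z\in(0,1)^k$ with $\Phi^t(z)\to z^*$ has Lebesgue measure zero.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:ring}. Suppose that a symmetric trajectory approaches the set of $f$-equilibria. This set is compact, so every limit point of the trajectory is a symmetric $f$-equilibrium, and $z^t\to z^*$ by Lemma~\ref{lem:unique}. By Lemma~\ref{lem:null}, this happens only for a null set of initial shares. Every $z\in(0,1)^k$ arises from some positive symmetric $\bb^0$, so Theorem~\ref{thm:sharp} follows.

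\section{Conclusions}

The stability of Proportional Response does not depend on price-taking. It persists for all markdown rules of depth at most $4/5$, and for no larger bound on the depth. This range is wide enough to learn exact Nash equilibria in economies without a near-monopolist. It remains open how far the cap can be raised for the particular rule $\min\{y,s\}$, and whether the threshold is the same under asynchronous updates.

\appendix

\section{Equilibrium Characterizations}\label{app:eq}

\subsection{Proof of Lemma~\ref{lem:eq}}

(a) For $\tau>0$, let $r_{ij}^\tau(\bb):=v_{ij}\bigl(1-f_{ij}(b_{ij}/(p_j+\tau))\bigr)/(p_j+\tau)$. This is continuous on the compact convex set of feasible vectors. By Kakutani's theorem, some feasible $\bb$ maximizes $\bb'\mapsto\sum_{ij}(r_{ij}^\tau(\bb)-1)b'_{ij}$ over that set. Such a $\bb$ satisfies \eqref{eq:kkt} with $r^\tau$ in place of $r$. If $\lambda_i>1$, then $\lambda_iK_i=\sum_jr_{ij}^\tau b_{ij}\le\sum_jv_{ij}$. Thus the multipliers are bounded independently of $\tau$, and $p_j+\tau\ge(1-s)v_{ij}/\lambda_i$ is bounded away from zero. Any limit point as $\tau\to0$ is therefore an $f$-equilibrium. The same bounds with $\tau=0$ show that the set of $f$-equilibria is closed.

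(b) If firm $i$ satisfies \eqref{eq:kkt} for $f(y)=y$, none of its shares is $1$, because that would give $r_{ij}=0$ with $b_{ij}>0$. So its rivals invest in every good it values. Then $u_i$ is smooth and concave in the firm's own investments, with partial derivatives $v_{ij}(1-y_{ij})/p_j-1$. Condition \eqref{eq:kkt} is the necessary and sufficient first-order condition for a best response.

Conversely, consider an NE. No price is zero, since a firm that values such a good could win all of it by diverting an arbitrarily small amount. No share is $1$, since a sole investor would gain by halving its investment. Hence the first-order conditions apply to every firm. \qed

\subsection{Proof of Proposition~\ref{pr:large}}

Let $\bb^\#$ be a market equilibrium spending with multipliers $\lambda_i^\#$. Let $\bb^*$ be an $f$-equilibrium for \emph{any} profile of rules, with multipliers $\lambda_i$. The hypothesis forces $D:=\lfloor1/(8\delta)\rfloor\ge1$. For $0\le d\le D$, put
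\[\tau_d:=\tfrac14(1-4\delta)^{-d}\le\tfrac12,\qquad M_d:=\{j:p_j^*\le\tau_dp_j^\#\},\qquad P_d:=\textstyle\sum_{j\in M_d}p_j^\# .\]

Fix $d<D$. Let $I$ be the set of firms $i$ with $b_{ij}^\#>0$ and $y_{ij}^*\le4\delta$ for some $j\in M_d$. On each good $j$, at most $1/(4\delta)$ firms have $y_{ij}^*>4\delta$, and together they spend at most $p_j^\#/4$ on it at $\bb^\#$. Hence $\sum_{i\in I}K_i\ge\frac34P_d$.

For $i\in I$ and a corresponding good $j$, we have
\[\lambda_i\ge(1-4\delta)v_{ij}/p_j^*\ge\lambda_i^\#/\tau_{d+1}>1,\]
so firm $i$ spends its whole budget at $\bb^*$. If $b_{ij'}^*>0$, then $\lambda_i\le v_{ij'}/p_{j'}^*\le\lambda_i^\#p_{j'}^\#/p_{j'}^*$, and so $j'\in M_{d+1}$. Therefore
\[\tfrac34P_d\le\textstyle\sum_{j\in M_{d+1}}p_j^*\le\tfrac12P_{d+1}.\]
If $M_0$ were nonempty, we would get $P_D\ge(3/2)^D\min_jp_j^\#>\sum_jp_j^\#$, which is impossible. Thus $p_j^*>p_j^\#/4$ for all $j$, and all shares at $\bb^*$ are at most $4\delta\le1/2$.

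It follows that the rule $f(y)=y$ and the Nash rule have the same equilibria. The former are the NE, by Lemma~\ref{lem:eq}. The Nash rule has exactly one equilibrium, which is the limit of the protocol (Appendix~\ref{app:nash}). \qed

\section{Missing Proofs in Section~\ref{sec:PR}}\label{app:PR}

\subsection{Proof of Lemma~\ref{lem:good}}

Each $h_i$ is nondecreasing and $5$-Lipschitz, with values in $[0,\ln5]$. Also $h_i(z)\le-\ln(1-z)$, and $h_i'(z)\le1/(1-z)$ almost everywhere. Define
\begin{gather*}
T:=\inner x\rho-\KL(x\|y),\qquad T':=\inner y\rho+H(y)-H(x),\qquad L:=\ln\textstyle\sum_iy_ie^{\rho_i},\\
\chi(q):=-(q-1)\ln q,\qquad\Xi:=\chi(q)+qT-\tfrac12T'.
\end{gather*}
The left side of the lemma equals $\chi(q)+qT-\inner{y^*}\rho+\KL(y^*\|y)-\KL(y^*\|x)$. This is $W(y)-W(x)+\Psi$, where
\[\Psi:=\Xi+\tfrac12\inner y\rho-\inner{y^*}\rho .\]
We must show that $-\Psi\ge\max\{\Delta^3/600,\kappa\Delta^2/40\}$.

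\paragraph{Step 1: $T\le L$, $\ T\le T'$ and $T'\ge-1-\ln5$.}
The first bound is Jensen's inequality applied to $T=\sum_ix_i\ln(y_ie^{\rho_i}/x_i)$.

The second rests on the concavity of the Bethe entropy \cite{Von13}, and we include the short argument. Assume $d:=x-y\ne0$, as otherwise $T=T'$. Let $z$ lie on the segment from $y$ to $x$, and put $Q:=\sum_id_i^2/z_i$. Since $d_i=-\sum_{k\ne i}d_k$, Cauchy--Schwarz gives $d_i^2\le(1-z_i)(Q-d_i^2/z_i)$, that is, $d_i^2/(1-z_i)\le z_iQ$. Summing over $i$ gives $\sum_id_i^2/(1-z_i)\le Q$. So, along the segment, the second derivative of $H$ is almost everywhere at most that of $\sum_iz_i\ln z_i$. Integrating twice and using $\nabla H(y)=-\rho$, we get
\[H(x)-H(y)+\inner{x-y}\rho\le\KL(x\|y),\]
which is $T\le T'$.

For the third bound, expand $T'$ and use $\int_0^{x_i}-\ln(1-z)\,dz\le x_i$:
\[T'=\sum_i\Bigl(x_ih_i(y_i^*)+\int_0^{y_i}h_i-y_ih_i(y_i)-\int_0^{x_i}h_i\Bigr)\ge-\sum_i(y_i\ln5+x_i)=-\ln5-1 .\]

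\paragraph{Step 2: eliminating $q$ and $x$.}
Let $\Gamma:=(e^L-1)/2$ if $L\ge0$, and $\Gamma:=L/2+L^2/4$ if $L<0$. In both cases $\Gamma\ge\max\{L/2,-1/4\}$. We claim that
\begin{equation}\label{eq:step2}
\Xi\le\Gamma,\qquad\text{and}\qquad\Xi\le\Gamma-\tfrac1{40}\min\{1,\ln^2q\}\ \text{ if }|\ln q|\ge2|L| .
\end{equation}

\emph{Case 1: $q=\frac12-\xi$ with $\xi>0$.} Step 1 gives $\Xi\le\chi(q)-\xi T'\le\chi(q)+\xi(1+\ln5)$. We have $\chi(\frac12)=-\frac12\ln2$, $\chi'(\frac12)=1+\ln2$, and $\chi''\le-6$ on $(0,\frac12]$. Hence
\[\Xi\le-\tfrac12\ln2+\xi\ln\tfrac52-3\xi^2\le-\tfrac12\ln2+\tfrac1{12}\ln^2\tfrac52<-0.276<\Gamma-\tfrac1{40},\]
which gives both claims.

\emph{Case 2: $q\ge\frac12$.} Step 1 gives
\[\Xi\le\chi(q)+(q-\tfrac12)T\le\chi(q)+(q-\tfrac12)L=L/2+(q-1)(L-\ln q).\]
The last product is positive only if $u:=\ln q$ lies strictly between $0$ and $L$. If $L<u<0$, it is at most $|u|(|L|-|u|)\le L^2/4$. If $0<u<L$, we maximize each term of its power series over $u$:
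\[(e^u-1)(L-u)=\sum_{n\ge1}\frac{u^n(L-u)}{n!}\le\sum_{n\ge1}\Bigl(\frac n{n+1}\Bigr)^n\frac{L^{n+1}}{(n+1)!}\le\frac{e^L-1-L}2 .\]
Thus $\Xi\le\Gamma$. If $|\ln q|\ge2|L|$, the product is at most $-\frac12|q-1||\ln q|\le-\frac14\ln^2q$, which gives the second claim.

\paragraph{Step 3: separating the firms.}
Write $a^-:=\max\{-a,0\}$. Since $e^L\ge1+L+L^2/2+L^3/6$, we have $\Gamma\le(e^L-1)/2+(L^-)^3/12$. By Jensen's inequality, $L\ge\inner y\rho\ge-\sum_iy_i\rho_i^-$, and then $(L^-)^3\le\sum_iy_i(\rho_i^-)^3$. Therefore
\begin{equation}\label{eq:step3}
-\Psi\ge(\Gamma-\Xi)+\sum_i(a_i-c_i),
\end{equation}
where
\[a_i:=(y_i^*-y_i)\rho_i=|y_i^*-y_i||\rho_i|,\qquad c_i:=y_i\Bigl(\frac{e^{\rho_i}-1-\rho_i}2+\frac{(\rho_i^-)^3}{12}\Bigr).\]

\paragraph{Step 4: one firm.}
Let $u:=|\rho_i|\le\ln5$. If $u=0$, then $a_i=c_i=0$, so assume $u>0$. Let $\underline y<\overline y$ be the two numbers $y_i,y_i^*$. Concavity and $f_i(0)=0$ give $f_i(\overline y)-f_i(\underline y)\le f_i(\overline y)(\overline y-\underline y)/\overline y$. As $s/(1-s)=4(1-\kappa)$, we obtain
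\begin{equation}\label{eq:elastic}
y_i(e^u-1)\le\overline y\,\frac{f_i(\overline y)-f_i(\underline y)}{1-f_i(\overline y)}\le4(1-\kappa)|y_i^*-y_i| .
\end{equation}
Next, $c_i/y_i\le\frac14u(e^u-1)-\frac1{24}u^3$. For $\rho_i=u$, this follows from
\[\tfrac14u(e^u-1)-\tfrac12(e^u-1-u)=\sum_{n\ge3}\frac{(n-2)u^n}{4\,n!}.\]
For $\rho_i=-u$, it follows from $c_i/y_i\le u^2/4+u^3/12$ and $\frac14u(e^u-1)\ge u^2/4+u^3/8$. Since $(e^u-1)/u\le4/\ln5<5/2$, this bound and \eqref{eq:elastic} give
\[c_i\le\tfrac14y_iu(e^u-1)(1-u/15)\le(1-\kappa)(1-u/15)\,a_i .\]
Finally, $a_i\ge u^2/5$ because $h_i$ is $5$-Lipschitz. Hence $a_i-c_i\ge\max\{\kappa u^2/5,\,u^3/75\}$.

\paragraph{Step 5: conclusion.}
Let $U:=\max_i|\rho_i|$. Then $|L|\le U$ and $|f_i(y_i)-f_i(y_i^*)|\le U$ for all $i$. By \eqref{eq:step3} and Step 4,
\[-\Psi\ge(\Gamma-\Xi)+\max\{\kappa U^2/5,\,U^3/75\},\]
and both terms are nonnegative. If $\Delta\le2U$, the second term is large enough. Otherwise $\Delta=\min\{1,|\ln q|\}$ and $|\ln q|>2|L|$, so the first term is at least $\Delta^2/40$ by \eqref{eq:step2}. This is large enough because $\kappa,\Delta\le1$. \qed

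\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\bb^*$ be any $f$-equilibrium; one exists by Lemma~\ref{lem:eq}. For every good, $\KL(y^*\|y^0)\le\ln(1/y^0_{\min})$ and $H(y^0)\le\|y^0-y^*\|_1\ln5\le2\ln5$. Summing \eqref{eq:descent} over $t$ thus gives \eqref{eq:sum}. In particular,
\[p_j^t\to p_j^*,\qquad f_{ij}(y_{ij}^t)\to f_{ij}(y_{ij}^*),\qquad r_{ij}^t\to r_{ij}^* .\]
As $\bb^*$ was arbitrary, all $f$-equilibria have the same prices and markdowns.

We next show that every limit point is an $f$-equilibrium. The update rule reads $b_{ij}^{t+1}=b_{ij}^tr_{ij}^t/\mu_i^t$, and we claim that
\begin{equation}\label{eq:decay}
b_{ij}^t\to0\ \text{ geometrically whenever }r_{ij}^*<\lambda_i .
\end{equation}
If $\lambda_i=1$, this holds because $\mu_i^t\ge1$. If $\lambda_i>1$, some good $j'$ has $r_{ij'}^*=\lambda_i$. Then $b_{ij}^t/b_{ij'}^t\to0$ geometrically while $b_{ij'}^t\le K_i$, which proves the claim. In the second case we also get $S_i^t/\sum_jb_{ij}^t\to\lambda_i>1$, because $S_i^t=\sum_jb_{ij}^tr_{ij}^t$. Since $\sum_jb_{ij}^{t+1}=\min\{K_i,S_i^t\}$, such a firm spends its whole budget from some round on. Consequently, every limit point $\bar\bb$ has returns $r_{ij}^*$ and satisfies \eqref{eq:kkt} with the multipliers $\lambda_i$.

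Finally, define $V_t$ with respect to such a limit point $\bar\bb$. It is nonincreasing by \eqref{eq:descent} and tends to $0$ along a subsequence, so $V_t\to0$. Then $\KL(\bar y_j\|y_j^t)\to0$ for every $j$. The shares therefore converge, as do the prices, and $\bb^t\to\bar\bb$. \qed

\subsection{Proof of Theorem~\ref{thm:nash}}\label{app:nash}

At most one share of a good is $4/5$ or more, and the shares sum to $1$. So the numbers $\min\{y_{ij}^*,4/5\}$ determine all shares. By Theorem~\ref{thm:main}, the Nash rule has a unique equilibrium $\bb^*$, and the protocol converges to it. For a firm whose shares are at most $4/5$, condition \eqref{eq:kkt} is the same for the Nash rule as for $f(y)=y$. Lemma~\ref{lem:eq}(b) now gives (i) and (ii).

For (iii), choose $s<4/5$ larger than every share at $\bb^*$. From some round on, the trajectory coincides with a trajectory of the rule $\min\{y,s\}$, for which $\bb^*$ is an equilibrium and $\kappa>0$. For large $t$, inequality \eqref{eq:descent} and Taylor's formula give constants $c,C>0$ with
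\[V_t-V_{t+1}\ge c\bigl(\|y^t-y^*\|^2+\|p^{t+1}-p^*\|^2\bigr),\qquad V_t\le C\|y^t-y^*\|^2+\sum_{ij:\,b_{ij}^*=0}p_j^*y_{ij}^t .\]
The first inequality gives $\|\bb^t-\bb^*\|^2=O(V_{t-1})$. The second gives $V_t=O(\|y^t-y^*\|)$. Hence $V_{t+1}\le V_t-c'V_t^2$ for some $c'>0$, and $V_t=O(1/t)$. Under the additional hypothesis, the last sum is $O(\gamma^t)$ for some $\gamma<1$, by \eqref{eq:decay}. Then $V_{t+1}\le(1-c/C)V_t+O(\gamma^t)$, and $V_t$ decays geometrically. \qed

\section{Missing Proofs in Section~\ref{sec:ring}}\label{app:ring}

In this appendix, implicit constants depend only on $\theta$, $k$ and $g$.

\subsection{Proof of Lemma~\ref{lem:unique}}

In a symmetric $f$-equilibrium, prices $p_\ell$ and multipliers $\lambda_\ell$ depend only on the level. They satisfy
\begin{align*}
v(1-\theta+\theta z_\ell)&\le\lambda_\ell p_\ell,&&\text{with equality if }z_\ell<1,\\
w(1-\theta z_\ell/g)&\le\lambda_{\ell-1}p_\ell,&&\text{with equality if }z_\ell>0 .
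\end{align*}
Let $c_\ell:=p_\ell z_\ell$ be the entrants' total investment in one good of level $\ell$.

\paragraph{Step 1: all $c_\ell$ are $O(\varepsilon)$.}
Let $\ell$ minimize $\lambda_\ell$. If $z_\ell>\varepsilon$, then $\lambda_\ell p_\ell>2>\lambda_{\ell-1}p_\ell$, a contradiction. So $z_\ell\le\varepsilon$. The home investment $p_\ell(1-z_\ell)$ is at most $1$, whence $c_\ell=O(\varepsilon)$ and $\lambda_\ell\ge v(1-\theta)(1-\varepsilon)=2-O(\varepsilon)$.

All multipliers are therefore at least $2-O(\varepsilon)>1$, and all budgets are spent. At every level, this means
\begin{equation}\label{eq:budget}
p_\ell=1+c_\ell-c_{\ell+1}.
\end{equation}
Also $p_\ell\le w/\lambda_{\ell-1}$ if $z_\ell>0$, and $p_\ell\le2/\lambda_\ell$ if $z_\ell=0$. Thus $p_\ell\le1+O(\varepsilon)$, and $c_\ell\le c_{\ell+1}+O(\varepsilon)$ at every level. Going backwards around the ring from the minimizing level proves the claim.

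\paragraph{Step 2: local uniqueness.}
By Step 1 and \eqref{eq:budget}, every $z_\ell<1$, so we can eliminate the multipliers. Regard $p_\ell$ and $z_\ell=c_\ell/p_\ell$ as functions of $c$ through \eqref{eq:budget}. The equilibrium conditions become
\[G_\ell(c):=\ln\frac{v(1-\theta+\theta z_{\ell-1})\,p_\ell}{w(1-\theta z_\ell/g)\,p_{\ell-1}}\ge0,\qquad\text{with equality if }c_\ell>0 .\]
With $d_\ell:=c_\ell-\varepsilon$, they imply $d_\ell G_\ell(c)\le0$ for every $\ell$. The map $G$ is smooth near $0$ and vanishes at $(\varepsilon,\dots,\varepsilon)$. Its Jacobian does not depend on $\varepsilon$, and at $c=0$ it is the matrix $J$ given by
\[(Jd)_\ell=(E-1)d_{\ell-1}+(2+\theta/g)d_\ell-d_{\ell+1}.\]
Hence $G(c)=Jd+O(\varepsilon\|d\|)$.

Suppose that equilibria with $d\ne0$ exist for arbitrarily small $\varepsilon$. Normalizing and passing to a limit, we obtain a unit vector $d$ with $d_\ell(Jd)_\ell\le0$ for all $\ell$. Therefore
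\[d_\ell d_{\ell+1}\ge(E-1)d_{\ell-1}d_\ell+2d_\ell^2\qquad\text{for all }\ell .\]
As $k$ is odd, the products $d_\ell d_{\ell+1}$ cannot all be negative. One of them is nonnegative, and the inequality then shows that all of them are. Summing over $\ell$ gives $0\ge(E-2)\sum_\ell d_\ell d_{\ell+1}+2>0$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:null}}

We follow the null-set argument of \cite{LSJR16}. It uses this consequence of the center-stable manifold theorem \cite[Theorem~III.7]{Shu87}. Let a smooth local diffeomorphism of $\mathbb R^k$ have a fixed point at which its derivative has an eigenvalue of modulus greater than $1$. Then, for a small enough neighborhood of the fixed point, the points whose forward orbits stay in that neighborhood lie in a $C^1$ disk of dimension less than $k$.

\paragraph{Step 1: instability.}
We have $A(\varepsilon)=2(1-\varepsilon)$ and $B(\varepsilon)=2\varepsilon$. Near $z^*$, therefore, $\mu_\ell=A(z_\ell)+B(z_{\ell+1})$ and $\Phi$ is smooth. Put
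\[\alpha:=\frac{\varepsilon A'(\varepsilon)}{A(\varepsilon)}=(E-1)\varepsilon+O(\varepsilon^2),\qquad\beta:=\frac{\varepsilon B'(\varepsilon)}{B(\varepsilon)}=1-\frac{\theta\varepsilon}g+O(\varepsilon^2).\]
In the coordinates $\zeta_\ell=\ln(z_\ell/\varepsilon)$, the linearization of \eqref{eq:ring} is
\[\frac{\zeta_\ell'}{1-\varepsilon}=(\beta-\alpha)\zeta_\ell+(1-\varepsilon)\alpha(\zeta_\ell-\zeta_{\ell-1})+\varepsilon\beta(\zeta_{\ell+1}-\zeta_\ell).\]
This map is circulant. Its eigenvalues, indexed by the $k$-th roots of unity $\omega$, are
\[\Lambda(\omega)=(1-\varepsilon)(1-\varepsilon+\varepsilon\omega)(\beta-\alpha/\omega),\]
so that
\[|\Lambda(\omega)|=1-\varepsilon\bigl(2+\theta/g+(E-2)\operatorname{Re}\omega\bigr)+O(\varepsilon^2).\]
For small $\varepsilon$ none of them is zero, so $\Phi$ is a local diffeomorphism at $z^*$. Since $k$ is odd, $\omega=-e^{\mathrm i\pi/k}$ is a $k$-th root of unity, and \eqref{eq:kg} gives $|\Lambda(\omega)|>1$. Hence there is a null set $Z$ such that every orbit converging to $z^*$ eventually lies in $Z$.

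\paragraph{Step 2: preimages of null sets.}
At each point of $(0,1)^k$, the map $\Phi$ agrees with one of $2^k$ rational maps, obtained by choosing one argument of each maximum in \eqref{eq:ring}. Since $A(0)>0$, $B(0)=0$ and $B'(0)>0$, each of these maps is regular at $z=0$, and its Jacobian there is diagonal with positive entries. Its Jacobian determinant is thus a nonzero rational function, so the map is a local diffeomorphism outside a null set. It follows that preimages of null sets under $\Phi$ are null. The set $\bigcup_{t\ge0}\Phi^{-t}(Z)$ is therefore null, and it contains every point whose orbit converges to $z^*$. \qed

\end{document}
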